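# False locks and sharp limits of adaptive parameter tuning for $N$-level quantum angular momentum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enami and Ohki proposed a law that tunes the unknown measurement gain $\theta$ of a spin-$J$ system while feedback drives the spin to a level $r\ge1$. They stated a conditional local convergence theorem, and their simulations suggested global convergence. We determine how far this can be improved for a standard class of feedback laws, a learning rate of order $t^{-p}$ with $0<p\le1$, and a feedforward input of order $t^{-q}$. Local pathwise convergence, with probability arbitrarily close to one, holds if and only if $q>1/2$. For $J\ge2$, global convergence fails, because the loop can lock onto a wrong level $m$ with estimate $\theta m/r$. If $q>1/2$, every lock $m=1,\dots,J$ has positive probability from every full-rank initial state. Now let $q\le1/2$, so that the excitation has infinite energy, and assume $r<J$, imperfect detection, and a feedback that vanishes near the target. Then the lock at $m$, with states converging in time average, has positive probability if $2q(1-2r/m)<p$ and probability zero if $2q(1-2r/m)>p$. Under these three assumptions no power-law schedule makes the estimate consistent. If also $r\ge2$, the tolerable relative error of the estimate at a late starting time lies between $1/(2r+1)$ and $1/(2r-1)$.

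## I. Introduction

Continuous measurement combined with feedback can prepare any eigenstate of a quantum angular momentum, provided that the model is known [1], [2]. Liang, Amini, and Mason [3] showed that it suffices to know the measurement gain up to a small relative error. Their analysis has been extended to target subspaces, reduced filters, and time-varying perturbations [4]–[6]. These designs keep the nominal gain fixed, and the recent review [7] lists adaptation among the open problems.

Enami and Ohki [8] instead update the gain by a stochastic gradient law. They add a decaying feedforward input so that the loop does not settle before the gain is learned. They pose two problems: to weaken the assumptions of their local theorem, and to settle global convergence.

In classical adaptive control, a wrong parameter that explains the closed-loop data can be a limit of the estimate [9]. The usual remedy is a diminishing excitation of infinite energy [10]. We show that this remedy fails for the loop of [8]. The excitation does knock the system out of a wrong level. However, the feedback treats this as a disturbance and restores the wrong level before the estimate has moved. Which wrong levels survive is decided by a race between these two processes, whose exponents we compute.

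### A. Contributions

All results concern power-law schedules and the feedback class (F) of Section II.

- Local pathwise convergence holds exactly when the feedforward input is square integrable (Theorem 2). For the input used in [8], the range $p>1/2$ improves to $p>1/4$ and no further.
- For imperfect detection, a feedback with a dead zone, and $2\le r<J$, the tolerable relative error of the estimate lies between $1/(2r+1)$ and $1/(2r-1)$, whatever the initial states are (Theorem 3, Corollary 4).
- We determine which locks occur from a full-rank initial state (Theorem 5). For inputs of infinite energy we assume imperfect detection, a dead zone, and $r<J$, and one boundary case is left open. A false lock then always survives (Corollary 6).

### B. Organization

Section II describes the loop. Section III states the results, Section IV applies them to examples, and Section V lists what remains open. The theorems are proved in the Appendix.

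### C. Notation

Let $J\in\mathbb N$ and $N=2J+1$, and let $\mathcal S$ be the set of $N\times N$ density matrices. The eigenvalues $k\in\{-J,\dots,J\}$ of $J_z$ are called *levels* and are used as matrix indices. The eigenprojection of level $k$ is $P_k$; it is $\rho_{J-k}$ in [8]. The matrix $J_y$ is Hermitian, and $(J_y)_{jk}$ is purely imaginary and nonzero exactly when $|j-k|=1$. The letters $c,C$ denote positive constants that do not depend on time or on the initial data.

## II. Problem Formulation

### A. Measurement-based Feedback Quantum Systems

The plant state $\rho(t)\in\mathcal S$ and the output $y$ obey

$$
\begin{aligned}
d\rho&=\Big\{\mathrm i[\omega J_z+uJ_y,\rho]-\tfrac M2[J_z,[J_z,\rho]]\Big\}dt+\theta(J_z\rho+\rho J_z-2x\rho)(dy-2\theta x\,dt),\\
dy&=2\theta x\,dt+dw .
\end{aligned}\tag{1}
$$

Here $x=\mathrm{Tr}[J_z\rho]$, $w$ is a Wiener process, $\omega\in\mathbb R$, $M>0$, and $\theta=\sqrt{\eta M}$ with efficiency $\eta\in(0,1]$.

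The model state $\hat\rho$ solves the first equation of (1) with the same $u$ and $y$, and with $(\omega,M,\theta,x)$ replaced by $(\hat\omega,\hat\theta^2/\hat\eta,\hat\theta,\hat x)$. Here $\hat x=\mathrm{Tr}[J_z\hat\rho]$, $\hat\omega\in\mathbb R$, and $\hat\eta\in(0,1]$. The tuning law of [8] and the input are

$$
d\hat\theta=f(t)\Big\{-\hat x^2\hat\theta\,dt+\tfrac12\hat x\,dy\Big\},\qquad f(t)=(Kt+1)^{-p},\tag{2}
$$

$$
u=u_{FB}(\hat\rho)+g(t),\qquad g(t)=A(Kt+1)^{-q},\tag{3}
$$

with $K,A,q>0$ and $p\in(0,1]$. The loop starts at a time $t_0\ge0$.

The target is $P_r$ with $r\in\{1,\dots,J\}$. Negative targets reduce to this case by a rotation through $\pi$ about the $y$-axis, and $r=0$ is excluded, as in [8]. We always assume:

**(F)** $u_{FB}$ is Lipschitz, $|u_{FB}(\hat\rho)|\le C|\hat x-r|$, and $u_{FB}(P_k)\ne0$ for $k\ne r$.

Where stated, we also assume:

**(D)** $\eta<1$, and $u_{FB}$ vanishes on a neighborhood of $P_r$.

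For $r=J$, the law $4(1-\hat\rho_{JJ})^2$ used in [8] satisfies (F). The dead zone in (D) is hypothesis H2 of [3], imposed there for non-extremal targets. The law $(r-\hat x)\max\{0,\frac12-\hat\rho_{rr}\}$ satisfies (F) and has a dead zone.

**Remark 1.** In [8] a negative estimate is reset in implementations. This does not affect our results. Our lower bounds on probabilities come from paths on which $\hat\theta$ stays positive, and our zero-probability statements use the dynamics only near a positive value of $\hat\theta$.

### B. Previous Work

For fixed $\hat\theta$ and $g=0$, every pair $(P_k,P_r)$ is an equilibrium. It is shown in [3] that the pairs with $k\ne r$ are unstable when $\hat\theta/\theta$ is close to one.

Theorem 6 of [8] takes $p\in(1/2,1]$, $g\le f^2$, a late starting time, and a small initial parameter error. It also assumes that both states stay close to the target in mean square, and that a certain inequality holds along the whole future trajectory. Its conclusion is almost sure convergence of $(\rho,\hat\rho,\hat\theta)$ to $(P_r,P_r,\theta)$. We do not use that theorem, and we assume nothing about the future trajectory.

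### C. Problem Statement

For $m\in\{1,\dots,J\}$ put

$$
\theta_m=\theta m/r,\qquad D_m=(1-\rho_{mm})+(1-\hat\rho_{rr}).
$$

At $(P_m,P_r,\theta_m)$ the model predicts the mean output exactly and reports that the target is reached. We define the *strict lock* and the *lock* at level $m$ as the events

$$
\mathsf S_m=\{\hat\theta\to\theta_m,\ D_m\to0\},\qquad
\mathsf L_m=\Big\{\hat\theta\to\theta_m,\ \frac1t\int_{t_0}^tD_m\,ds\to0\Big\}.
$$

Thus $\mathsf S_m\subset\mathsf L_m$. A lock is *false* if $m\ne r$. The problem is to decide which locks occur, and from which initial data.

## III. Theoretical Results

For a level $k$ and $\vartheta>0$ define

$$
\kappa_k(\vartheta)=\begin{cases}1-2\,|\theta k/\vartheta-r|,&r<J,\\ 1-2\max\{0,\ r-\theta k/\vartheta\},&r=J.\end{cases}\tag{4}
$$

Suppose that the plant is at level $k$, $\hat\theta\approx\vartheta$, and $0<\kappa_k(\vartheta)<1$. The model then mistakes this level for the target during a time of roughly $g^{-2\kappa_k(\vartheta)}$, whereas the estimate needs a time of order $1/f$ to move. Lemmas 7–9 make this precise.

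### A. Local Convergence Property

**Theorem 2.** Let $m\in\{1,\dots,J\}$.

(a) Let $q>1/2$. Let $I_0\subset(0,\infty)$ be a compact interval containing $\theta_m$ on which $\kappa_m>\max\{1/2,1/(2q)\}$. For every $\varepsilon>0$ there are $\delta,t_*>0$ such that $\mathbb P(\mathsf S_m)\ge1-\varepsilon$ whenever $t_0\ge t_*$, $\hat\theta(t_0)\in I_0$, and $D_m(t_0)\le\delta$.

(b) If $q\le1/2$, then $\mathbb P(\mathsf S_m)=0$ for all initial data.

*Proof.* See Appendix B. ∎

Since $\kappa_m(\theta_m)=1$, every sufficiently short interval around $\theta_m$ is allowed in (a). Local convergence is the case $m=r$. For $g=f^2$ we have $q=2p$, so the threshold is $p=1/4$.

### B. Tolerable Parameter Error

**Theorem 3.** Assume (D). Let $I_0\subset(0,\infty)$ be a compact interval containing $\theta_m$, and suppose that some $a\in(0,p/(2q))$ satisfies

$$
\max_{k\ne m}\kappa_k(\vartheta)<a<\kappa_m(\vartheta)\quad\text{for all }\vartheta\in I_0.\tag{5}
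$$

Then $\mathbb P(\mathsf L_m)\to1$ as $t_0\to\infty$, uniformly over $\hat\theta(t_0)\in I_0$ and over all $\rho(t_0),\hat\rho(t_0)\in\mathcal S$.

*Proof.* See Appendix C. ∎

**Corollary 4.** Assume (D) and $r<J$, and fix $\lambda=\hat\theta(t_0)/\theta$. For every $(K,p,A,q)$, the following limits hold as $t_0\to\infty$, uniformly in the initial states.

1. If $|\lambda-1|<\frac1{2r+1}$, then $\mathbb P(\mathsf L_r)\to1$.
2. If $1\le m<r$ and $\frac{2m}{2r+1}<\lambda<\frac{2m}{2r-1}$, then $\mathbb P(\mathsf L_m)\to1$.

*Proof.* We have $\kappa_k(\lambda\theta)>0$ exactly when $k\ge1$ and $\lambda\in W_k:=(\frac{2k}{2r+1},\frac{2k}{2r-1})$. For $k<r$, the interval $W_k$ lies to the left of $W_{k+1}$. Hence each interval in the statement contains $m/r$, lies in $W_m$, and meets no other $W_k$, where $m=r$ in item 1. On a compact subinterval, (5) therefore holds for all small $a>0$. ∎

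Let $r\ge2$ and take $m=r-1$. An underestimate slightly larger than $1/(2r-1)$ then makes a false lock nearly certain. This is so even when both states start exactly at the target.

### C. Failure of Global Convergence

**Theorem 5.** Let $\rho(t_0)>0$ and $\hat\theta(t_0)>0$, with $t_0$ and $\hat\rho(t_0)$ arbitrary. Let $m\in\{1,\dots,J\}$.

(a) If $q>1/2$, then $\mathbb P(\mathsf S_m)>0$.

(b) If $q\le1/2$, $r<J$, and (D) holds, then

$$
\begin{aligned}
2q\Big(1-\frac{2r}m\Big)<p&\quad\Longrightarrow\quad\mathbb P(\mathsf L_m)>0,\\
2q\Big(1-\frac{2r}m\Big)>p&\quad\Longrightarrow\quad\mathbb P(\hat\theta\to\theta_m)=0 .
\end{aligned}
$$

*Proof.* See Appendix D. ∎

**Corollary 6.** Let $\rho(t_0)>0$ and $\hat\theta(t_0)>0$, and let $(K,p,A,q)$ be arbitrary.

1. If $J\ge2$, then $\mathbb P(\mathsf S_r)<1$.
2. If $r<J$ and (D) holds, then $\mathbb P(\mathsf L_{r+1})>0$. Consequently neither $\hat\theta(t)\to\theta$ nor $\rho(t)\to P_r$ holds in probability.

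*Proof.* Item 1 follows from Theorem 5(a) if $q>1/2$, and from Theorem 2(b) otherwise. For item 2, apply Theorem 5 with $m=r+1$, for which $1-2r/m\le0$. On $\mathsf L_{r+1}$, the estimate tends to $\theta_{r+1}\neq\theta$ and the time average of $\rho_{rr}$ tends to zero. Fatou's lemma then gives

$$
\liminf_{t\to\infty}\frac1t\int_{t_0}^t\mathbb E[1-\rho_{rr}]\,ds\ge\mathbb P(\mathsf L_{r+1})>0. \qquad ∎
$$

The corollary includes the perfectly initialized loop, with $\hat\theta(t_0)=\theta$ and $\hat\rho(t_0)=\rho(t_0)>0$. It also shows that $1-\varepsilon$ in Theorem 2(a) cannot be replaced by $1$ when $J\ge2$.

## IV. Examples

These examples follow from the theorems; no simulations were run.

The experiment of [8] has $J=r=2$, $g=f^2$, and $p=0.6$. By Theorem 5(a), from any full-rank plant state there is positive probability that $\rho\to P_1$ and $\hat\theta/\theta\to1/2$. Our proof gives no numerical lower bound, so this is compatible with the 1000 successful runs reported there. Success is also reported in [8] at $p=0.3$, outside the range of its theorem. Theorem 2(a) gives local convergence for that value.

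Next let $J=7$ and $r=2$, and assume (D). The tolerable error in Corollary 4 lies between $1/5$ and $1/3$. Theorems 2 and 5 give the following table.

| Feedforward input | Levels $m$ with $\mathbb P(\mathsf L_m)>0$ | Strict locks possible |
|---|---|---|
| $g=f^2$, $p>1/4$ | $1,\dots,7$ | yes |
| $g=f^2$, $p\le1/4$ | $1,\dots,5$ | no |
| $g=\sqrt f$ | $1,\dots,7$ | no |

Thus stronger excitation can create false locks that weaker excitation removes.

## V. Conclusion and Future Work

The local theory of the law (2) extends exactly to $q>1/2$. For $J\ge2$ it cannot be made global by any power-law schedule. Under (D) and $r<J$, even convergence in probability fails.

We have not decided the boundary case $2q(1-2r/m)=p$. For $q\le1/2$, we have not classified the locks when $r=J$ or when (D) fails. We also do not claim that every trajectory ends in a lock.

## Appendix

The steering argument below follows the support-theorem method of [2], [3], in the pathwise form of [11]. The use of powers of population ratios follows the moment Lyapunov exponent method [12]. The division into epochs is a lock-in argument in the sense of [13].

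### A. Preliminaries

We write $\mathcal L$ for the Itô drift. A time is *late* if it exceeds a suitable deterministic threshold. Statements about a loop started at a given time are applied at stopping times by the strong Markov property. The symbol $I$ denotes a compact interval in $(0,\infty)$, and $\tau_I$ is the exit time of $\hat\theta$ from its interior.

We have $\rho=\tilde\rho/\mathrm{Tr}\tilde\rho$, where

$$
d\tilde\rho=\Big\{\mathrm i[\omega J_z+uJ_y,\tilde\rho]-\tfrac M2[J_z,[J_z,\tilde\rho]]\Big\}dt+\theta(J_z\tilde\rho+\tilde\rho J_z)\,dy,\tag{6}
$$

and likewise for the model. By Girsanov's theorem, $\mathrm{Tr}\tilde\rho>0$ is the density of the output law with respect to Wiener measure. Hence the output laws of any two plants are equivalent on bounded time intervals. The controller state $(\hat\rho,\hat\theta)$ is a functional of $y$ alone.

**Population ratios.** For a level $k$, put $z_j=\rho_{jj}/\rho_{kk}$ for $j\ne k$, and $\hat z_j=\hat\rho_{jj}/\hat\rho_{rr}$ for $j\ne r$. Their sums are $Z_k=1/\rho_{kk}-1$ and $\hat Z=1/\hat\rho_{rr}-1$. Note that $D_m\le Z_m+\hat Z$, and that $|u_{FB}|\le C\hat Z$ by (F).

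Apply Itô's formula to (6) and use $|\rho_{jl}|^2\le\rho_{jj}\rho_{ll}$. While the corresponding sum is at most $1$, each ratio $z$ satisfies

$$
dz=\sigma z\,dw+\tfrac12\sigma^2(1-\gamma)z\,dt+uR\,dt,\qquad|R|\le C\sqrt z,\tag{7}
$$

where

$$
\begin{aligned}
&\sigma=2\theta(j-k),&&\gamma=1-\frac{2(x-k)}{j-k}&&\text{for }z_j,\\
&\sigma=2\hat\theta(j-r),&&\gamma=1-\frac{2(\theta x/\hat\theta-r)}{j-r}&&\text{for }\hat z_j .
\end{aligned}
$$

At $x=k$, the smallest of all these $\gamma$ is $\kappa_k(\hat\theta)$. For $\alpha>1/2$,

$$
\mathcal Lz^\alpha=\tfrac12\alpha\sigma^2(\alpha-\gamma)z^\alpha+O\big(|u|z^{\alpha-1/2}\big).\tag{8}
$$

To justify this at $z=0$, apply Itô's formula to $(z+s)^\alpha$ and let $s\downarrow0$ by dominated convergence.

**Epochs.** Let $T_0=t_0$, $\int_{T_i}^{T_{i+1}}f\,dt=1$, and $\ell_i=T_{i+1}-T_i$. Since $(Kt+1)^{-1}\le f\le1$,

$$
T_i\ge t_0+i,\qquad KT_{i+1}+1\le e^K(KT_i+1),\qquad1\le f(T_i)\ell_i\le e^K.\tag{9}
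$$

In particular, for all $b,c>0$, the following series converges and

$$
\sum_i\exp\{-c(KT_i+1)^b\}\to0\quad\text{as }t_0\to\infty.\tag{10}
$$

Let $\nu_i=\sup_{T_i\le t\le T_{i+1}}|\int_{T_i}^tf\hat x\,dw|$. The exponential martingale inequality gives

$$
\mathbb P(\nu_i>\delta)\le2\exp\{-\delta^2/(2J^2f(T_i))\}.
$$

By (10), $\nu_i\to0$ almost surely. Moreover $\sup_i\nu_i\to0$ in probability as $t_0\to\infty$, uniformly in the initial data.

**Lemma 7.** Let $\theta_m$ and $\hat\theta(t_0)$ lie in a compact interval $I_0\subset\operatorname{int}I$. For a stopping time $\tau\le\tau_I$, put

$$
d_i=\frac1{\ell_i}\int_{T_i}^{T_{i+1}}D_m\mathbf 1_{\{t<\tau\}}\,dt .
$$

There is $\delta_1>0$, independent of the initial data, such that $\sup_i(d_i+\nu_i)\le\delta_1$ excludes $\tau=\tau_I<\infty$. Moreover, $\mathsf L_m$ occurs almost surely on $\{\tau=\infty,\ d_i\to0\}$.

*Proof.* Up to time $\tau$, the error $\tilde\theta=\hat\theta-\theta_m$ satisfies

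$$
d\tilde\theta=-r^2f\tilde\theta\,dt+f\Gamma\,dt+\tfrac12f\hat x\,dw,\qquad|\Gamma|\le CD_m .
$$

By (9), the integral of the last two terms over any initial part of epoch $j$ is at most $C(d_j+\nu_j)$ in modulus. Variation of constants and integration by parts give, for $t\le\tau$ in epoch $i$,

$$
\Big|\tilde\theta(t)-e^{-r^2\int_{t_0}^tf}\,\tilde\theta(t_0)\Big|\le C\sum_{j\le i}e^{-r^2(i-j)}(d_j+\nu_j).
$$

So $\hat\theta$ stays within $C\delta_1$ of $I_0$, which proves the first claim for small $\delta_1$. If $\tau=\infty$ and $d_i\to0$, the same bound gives $\tilde\theta\to0$. The time average of $D_m$ then tends to zero by the second inequality in (9). ∎

### B. Proof of Theorem 2

**(a)** Choose $I$ with $I_0\subset\operatorname{int}I$, and $\alpha$ with $\max\{1/2,1/(2q)\}<\alpha<\min_I\kappa_m$. Let $V$ be the sum of $z^\alpha$ over all plant and model ratios, with $k=m$. Since $\alpha<1$, we have $V\ge(Z_m+\hat Z)^\alpha$.

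Take a small $\delta_2\le\delta_1/2$. Let $\tau$ be the minimum of $\tau_I$ and the time at which $Z_m+\hat Z$ reaches $\delta_2$. Before $\tau$, every $\gamma$ exceeds $\alpha+c$. By (8), Young's inequality, and $|u|\le g+C\hat Z$,

$$
\mathcal LV\le-2cV+C(g^{2\alpha}+V^2)\le-cV+Cg^{2\alpha}.
$$

Since $2q\alpha>1$, the process $V(t)+c\int_{t_0}^tV\,ds+C\int_t^\infty g^{2\alpha}ds$, stopped at $\tau$, is a finite nonnegative supermartingale. Hence the probability of stopping at the threshold $\delta_2$ is at most

$$
\delta_2^{-\alpha}\Big(V(t_0)+C\int_{t_0}^\infty g^{2\alpha}ds\Big).
$$

Since $d_i\le\delta_2$, Lemma 7 shows that stopping at $\tau_I$ requires $\sup_i\nu_i>\delta_1/2$. Therefore $\mathbb P(\tau=\infty)\ge1-\varepsilon$ for small $\delta$ and late $t_0$.

On $\{\tau=\infty\}$, the process $V$ converges and is integrable in time, so $V\to0$. Lemma 7 gives $\hat\theta\to\theta_m$.

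**(b)** For the existing neighbors $j=m\pm1$, put $\beta_j=\mathrm i(J_y)_{jm}\in\mathbb R\setminus\{0\}$ and $\mu_j=M/2-\mathrm i\omega(j-m)$. Define

$$
B=2\sum_j\beta_j\operatorname{Re}\rho_{jm},\qquad Q=2\sum_j\beta_j\operatorname{Re}(\rho_{jm}/\mu_j).
$$

Equation (1) gives $\mathcal L(1-\rho_{mm})=uB$ and $\mathcal LQ=-B+u\,h(\rho)$. Here $h$ is continuous and $h(P_m)=2\sum_j\beta_j^2\operatorname{Re}(1/\mu_j)>0$. Thus, near $(P_m,P_r,\theta_m)$,

$$
\begin{aligned}
\mathcal L(1-\rho_{mm}+gQ)&=u_{FB}B+guh+\dot gQ\\
&\ge cg^2-C\big(\hat Z\sqrt{Z_m}+g\hat Z+|\dot g|\big).
\end{aligned}
$$

Now let $V$ be the sum of $z^{3/2}$ over all ratios. Then $\hat Z\sqrt{Z_m}+g\hat Z\le C(V+g^3)$. In a small neighborhood of the lock, every $\gamma$ is at most $5/4$. There (8) and Young's inequality give $\mathcal LV\ge cV-Cg^3$.

For large $C_1$, the function $W=1-\rho_{mm}+gQ+C_1V$ is therefore bounded on this neighborhood and satisfies $\mathcal LW\ge cg^2-C|\dot g|$ at late times. Let $\tau_n$ be the first time after a late integer $n$ at which the loop is outside the neighborhood. Dynkin's formula gives $\mathbb E\int_n^{\tau_n}g^2dt<\infty$. Since $\int^\infty g^2dt=\infty$, every $\tau_n$ is finite almost surely. ∎

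### C. Proof of Theorem 3

Under (D), fix $\delta_0\in(0,1)$ so small that $u_{FB}=0$ on $\{\hat Z\le\delta_0\}$. We also require that, for each level $j$ adjacent to $r$, the quantity $\operatorname{Re}(\mathrm i[J_y,\hat\rho])_{jr}$ has a fixed sign and is bounded away from zero on this set. This is possible because its value at $P_r$ is $\mathrm i(J_y)_{jr}\ne0$.

The next two lemmas bound, from below and above, the time for which the model accepts level $k$ as the target.

**Lemma 8.** Assume (D), and let $0<\alpha<\min_I\kappa_k$. For every small $\delta>0$ and every $\varepsilon>0$, there is $\delta'>0$ with the following property. If $t$ is late and $Z_k(t)+\hat Z(t)\le\delta'$, then with probability at least $1-\varepsilon$,

$$
Z_k+\hat Z<\delta\quad\text{until time }\ \tau_I\wedge\big(t+\delta'g(t)^{-2\alpha}\big).
$$

The same holds with $Z_k$ in place of $Z_k+\hat Z$, for every $k$ and every $\alpha\in(0,1)$, if we also stop when $\hat Z\ge\delta_0$.

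*Proof.* Put $s=g(t)^2$. Before stopping, $0\le u\le\sqrt s$, and $\gamma\ge\alpha+c$ for the ratios concerned. With $\varrho=z/(z+s)$, equation (7) gives

$$
\mathcal L(z+s)^\alpha=\alpha(z+s)^\alpha\Big[\tfrac12\sigma^2\varrho\big(1-\gamma+(\alpha-1)\varrho\big)+\frac{uR}{z+s}\Big].
$$

The bracket is bounded, and it is negative when $z/s$ exceeds a constant. Hence $\mathcal L(z+s)^\alpha\le Cs^\alpha$. Summing over the ratios and applying Dynkin's formula, we bound the failure probability by $C\delta^{-\alpha}(\delta'^\alpha+s^\alpha+\delta')$. ∎

**Lemma 9.** Assume (D). Let $0<a<\min\{1,1/(2q)\}$, and let $\kappa_k<a$ on $I$. There are $\delta'',C>0$ with the following property. If $t$ is late and $Z_k(t)\le\delta''$, then with probability at least $1/2$, either $\tau_I$ or a visit to $\{\hat Z\ge\delta_0\}$ occurs by time $t+Cg(t)^{-2a}$.

*Proof.* Since $\kappa_k<1$, the number $\theta k/\vartheta-r$ has a constant sign on $I$. This sign is negative if $r=J$. Take $j=r\pm1$ with that sign. At $x=k$, the exponent $\gamma$ of $\hat z_j$ equals $\kappa_k(\hat\theta)$. Hence $\gamma\le a-c$ when $Z_k\le\delta$, for a small $\delta$.

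Let $\tau$ be the first of $\tau_I$, the time $2t$, and the hitting times of $\{Z_k\ge\delta\}$ and $\{\hat Z\ge\delta_0\}$. Before $\tau$ we have $2^{-q}\le u/g(t)\le1$. Put

$$
\zeta=\frac{\hat z_j}{g(t)^2},\qquad\chi(\zeta)=\int_0^\zeta v^{a-1}e^{-b/\sqrt v}\,dv .
$$

By (7), for a large constant $b$,

$$
\mathcal L\chi(\zeta)=\chi'(\zeta)\Big[\tfrac12\sigma^2(a-\gamma)\zeta+\tfrac14\sigma^2b\sqrt\zeta+O(\sqrt\zeta)\Big]\ge c\,\zeta^ae^{-b/\sqrt\zeta}.
$$

For small $\zeta$ we use the coherence $\xi=\pm\hat\rho_{jr}/(g(t)\hat\rho_{rr})$, which satisfies $|\xi|^2\le\zeta$. By (6), it has drift $b_0+b_1\xi$ and diffusion coefficient $b_2\xi$, with bounded $b_0,b_1,b_2$ and

$$
b_0=\pm\frac{u}{g(t)}\,\frac{(\mathrm i[J_y,\hat\rho])_{jr}}{\hat\rho_{rr}} .
$$

By the choice of $\delta_0$, the sign can be fixed so that $\operatorname{Re}b_0\ge c$.

Let $\Psi=\operatorname{Re}\xi/\sqrt{1+|\xi|^2}$. Its derivatives of order $n=1,2$ are $O((1+|\xi|)^{-n})$. So $\mathcal L\Psi$ is bounded, and $\mathcal L\Psi=\operatorname{Re}b_0+O(|\xi|)$. Consequently, for large $C_1$, the function $\Phi=\Psi+C_1\chi(\zeta)$ satisfies $\mathcal L\Phi\ge c$ at all times before $\tau$.

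Since $|\Phi|\le Cg(t)^{-2a}$, we obtain $\mathbb E[\tau-t]\le C_2g(t)^{-2a}$. With probability at least $3/4$, therefore, $\tau\le t+4C_2g(t)^{-2a}$. For late $t$ this bound is less than $2t$, because $2qa<1$. By Lemma 8 with $\alpha\in(a,1)$, the probability of stopping at $Z_k=\delta$ within this time is at most $1/4$ when $\delta''$ is small. ∎

**The frozen loop.** Set $f=g=0$ and $\hat\theta\equiv\vartheta>0$. Substituting $\tilde\rho=e^{\theta yJ_z}Xe^{\theta yJ_z}$ in (6) gives

$$
\begin{aligned}
\dot X&=GX+XG^*+(M-\theta^2)J_zXJ_z,\\
G&=\mathrm i\omega J_z-\tfrac12(M+\theta^2)J_z^2+\mathrm iu\,e^{-\theta yJ_z}J_ye^{\theta yJ_z}.
\end{aligned}\tag{11}
$$

The model gives an analogous equation for $\hat X$. The frozen loop is thus defined for every continuous path $y$, and depends continuously on $y$ in the uniform norm. We say that it can be *steered* into a set if some path takes it there in finite time.

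For a $C^1$ path,

$$
\dot{\tilde\rho}_{jj}=u(\mathrm i[J_y,\tilde\rho])_{jj}+(2\theta j\dot y-2\theta^2j^2)\tilde\rho_{jj}.\tag{12}
$$

Let $U$ be a fundamental matrix of $\dot U=GU$, and put $\Lambda=U^{-1}J_zU$ and $Y=U^{-1}X(U^{-1})^*$. Then

$$
\dot Y=(M-\theta^2)\Lambda Y\Lambda^*.\tag{13}
$$

For any continuous input $u$, the flow of (6) therefore preserves positive semidefiniteness and positive definiteness.

**Lemma 10.** The frozen loop has the following properties for every $\delta>0$.

1. If $\hat\rho\ne P_r$, it can be steered into $\{\hat Z<\delta\}$. If also $\eta<1$, it can be steered into $\{\hat Z<\delta,\ \rho>0\}$.
2. If $\hat\rho=P_r$ and $\rho_{kk}>0$, it can be steered into $\{Z_k+\hat Z<\delta\}$.
3. If (D) holds, $\kappa_k(\vartheta)>0$, and $\hat\rho\ne P_r$, it can be steered into $\{Z_k+\hat Z<\delta\}$.

*Proof.* 1. Choose $l\ne r$ with $\hat\rho_{ll}>0$, and use $\dot y=2\vartheta l$. If $u$ stayed zero, (12) would give $\hat\rho\to P_l$, contradicting $u_{FB}(P_l)\ne0$. So $u\ne0$ at some time. Continue with a nowhere differentiable path on a short open interval on which $u\ne0$.

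Suppose that $\hat X_{jj}$ vanishes throughout this interval. Then so does row $j$ of $\hat X$, and (11) gives

$$
(J_y)_{j,j+1}\,e^{2\vartheta y}\hat X_{j+1,\cdot}+(J_y)_{j,j-1}\hat X_{j-1,\cdot}=0,
$$

where absent rows are read as zero. Since $\hat X$ is $C^1$ and $y$ is nowhere differentiable, both adjacent rows vanish. By induction $\hat X=0$, which is impossible. Hence $\hat\rho_{rr}>0$ at some time in the interval.

Let $\eta<1$, so that $M>\theta^2$. By (13), the range of $Y$ is nondecreasing. It is therefore a constant subspace $\mathcal V$ on some subinterval arbitrarily close to the left endpoint. There (13) forces $\Lambda\mathcal V\subset\mathcal V$, and differentiation gives $U^{-1}[J_z,G]U\mathcal V\subset\mathcal V$.

So $U\mathcal V$ is invariant under $J_z$ and under $[J_z,G]$. The first invariance means that it is spanned by basis vectors. The second matrix connects every pair of adjacent levels, so $U\mathcal V=\mathbb C^N$. Thus $\rho>0$ on the whole interval and afterwards.

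From a time at which $v:=\hat\rho_{rr}>0$, use $\dot y=2\vartheta r+b(r-\hat x)$. By (12) and (F),

$$
\dot v\ge2\vartheta^2v(1-v)+2\vartheta bv(r-\hat x)^2-C|r-\hat x|\ge2\vartheta^2v(1-v)-\frac{C^2}{8\vartheta bv}.
$$

For large $b$, this brings $v$ as close to $1$ as required.

2. Use $\dot y=2\theta k$. The model stays at $P_r$, so $u=0$, and (12) gives $\rho\to P_k$.

3. By item 1, first reach $\hat Z<\delta_0$ with $\rho>0$. Then use $\dot y=2\theta k$. While $u=0$, equation (12) gives $\dot z=-\frac12\sigma^2\gamma z$ for every ratio, with $\gamma$ evaluated at $x=k$. Since $\gamma\ge\kappa_k(\vartheta)>0$, the input stays zero and all ratios tend to zero. ∎

**Lemma 11.** Let $\mathcal K$ be compact and $\mathcal O$ open in $\mathcal S\times\mathcal S\times(0,\infty)$. Suppose that every point of $\mathcal K$ can be steered into $\mathcal O$. Then there are $T,c>0$ and a neighborhood of $\mathcal K$ such that the adaptive loop, started there at any late time, visits $\mathcal O$ within time $T$ with probability at least $c$.

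*Proof.* Fix a point of $\mathcal K$. The frozen output law is equivalent to Wiener measure, which has full support. By continuity in $y$, the frozen loop lies in $\mathcal O$ at some fixed time with positive probability.

The coefficients are locally Lipschitz, and $f,g\to0$. By Gronwall's inequality, the adaptive loop converges in probability to this frozen loop, uniformly on bounded intervals, as its starting time tends to infinity and its starting point tends to the fixed point. The claim thus holds near each point of $\mathcal K$. Take a finite subcover. ∎

**Completion of the proof.** Choose $I$ with $I_0\subset\operatorname{int}I$ on which (5) still holds. Choose $a<a'<\alpha<\min_I\kappa_m$ with $2qa'<p$. Fix a small $\delta>0$, take $\delta'$ from Lemma 8 with $k=m$ and $\varepsilon=\delta$, and put $\mathcal O=\{Z_m+\hat Z<\delta'\}$.

Start at a late time $t$ with $\hat\theta\in I$. Unless $\tau_I$ occurs first, each of the following steps has probability bounded below.

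- By Lemmas 10 and 11, the loop enters $\mathcal O\cup\bigcup_{k\ne m}\{Z_k<\delta''\}$ within bounded time.
- From $\{Z_k<\delta''\}$ with $k\ne m$, it reaches $\{\hat Z\ge\delta_0\}$ within time $Cg(t)^{-2a}$, by Lemma 9.
- From $\{\hat Z\ge\delta_0\}$, it enters $\mathcal O$ within bounded time, by Lemmas 10 and 11.

Hence an attempt of duration $Cg(t)^{-2a}$ reaches $\mathcal O$ or $\tau_I$ with probability at least $c$, from any states.

Divide epoch $i$ into $n_i=\lceil\ell_i\,g(T_i)^{2a'}\rceil$ equal blocks. By (9), $n_i\ge c(KT_i+1)^{p-2qa'}$. For late $T_i$, each block has length of order $g(T_i)^{-2a'}$, and $g$ is of order $g(T_i)$ throughout the epoch.

Since $a<a'$, the number of attempts that fit into the first fraction $\delta$ of a block tends to infinity. For late $T_i$, one of them succeeds with probability at least $1-\delta$. Since $a'<\alpha$, Lemma 8 then keeps $D_m<\delta$ until the end of the block or $\tau_I$, with probability at least $1-\delta$.

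The block average of $D_m\mathbf 1_{\{t<\tau_I\}}$ thus lies in $[0,2]$ and has conditional mean at most $7\delta$, given the past. With $\tau=\tau_I$, the Azuma–Hoeffding inequality gives

$$
\mathbb P(d_i>8\delta)\le\exp(-\delta^2n_i/2)
$$

whenever $T_i$ exceeds a threshold depending on $\delta$. By (10), $d_i\to0$ almost surely, and $\sup_id_i\to0$ in probability as $t_0\to\infty$, uniformly in the initial data. Lemma 7 completes the proof. ∎

### D. Proof of Theorem 5

**Step 1: every gain is attainable.** Call $\vartheta>0$ *attainable* if, for all $\delta,T>0$, there is $t\ge T$ with

$$
\mathbb P\big(|\hat\theta(t)-\vartheta|+\hat Z(t)<\delta\big)>0 .
$$

We first show that $\hat\theta(t_0)$ is attainable. Stop at a late time $T$, or earlier if $|\hat\theta-\hat\theta(t_0)|=\delta/2$. An equivalent change of measure makes $y-2\int\hat\theta\hat x\,dt$ a Wiener process up to this time. By (2), $\hat\theta$ is then a martingale with quadratic variation at most $J^2T/4$. As a time-changed Wiener process, it stays within $\delta/2$ of $\hat\theta(t_0)$ until $T$ with positive probability. Lemma 10(1) and Lemma 11 give attainability.

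The exponents (4) depend only on $\vartheta/\theta$. So there is $\varepsilon_0>0$ such that, for a plant of any gain $\theta'$, the interval $[(1-\varepsilon_0)\theta',(1+\varepsilon_0)\theta']$ is an admissible $I_0$ for $m=r$. Here we use Theorem 2(a) in case (a) and Theorem 3 in case (b).

Let $\vartheta$ be attainable, and let $|\vartheta/\theta'-1|<\varepsilon_0$. Consider a late time at which the controller is near $(P_r,\vartheta)$. Replace the plant by an auxiliary plant with gain $\theta'$, the same efficiency, and state $P_r$. With probability at least $1/2$, the controller then visits every neighborhood of $(P_r,\theta')$ at arbitrarily large times.

The controller is a functional of $y$, and the two output laws are equivalent on bounded intervals. Hence $\theta'$ is attainable for the original plant. Finitely many repetitions show that $\theta_m$ is attainable.

**Step 2: the first implication in (b).** We have $\kappa_m(\theta_m)=1$ and $\max_{k\ne m}\kappa_k(\theta_m)=1-2r/m$. Choose

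$$
\max\{0,1-2r/m\}<a<\min\{1,p/(2q)\}.
$$

Then (5) holds on a short interval around $\theta_m$. Step 1 and Theorem 3 give $\mathbb P(\mathsf L_m)>0$.

**Step 3: part (a).** By Step 1, the controller is near $(P_r,\theta_m)$ at some late time $t$ with positive probability. Condition on such a past. Since $\rho(t)>0$, we have $\rho(t)\ge bP_m$ for some $b>0$.

Let $\tilde\rho$ and $\tilde\rho'$ solve (6) from $\rho(t)$ and $P_m$, with the same $y$ and $u$. Let $\rho'$ and $\mathbb P'$ be the state and output law of the second plant. Linearity and positivity give $\tilde\rho\ge b\tilde\rho'$, and hence

$$
\rho_{mm}\ge b\,\rho'_{mm}\,\frac{\mathrm{Tr}\tilde\rho'}{\mathrm{Tr}\tilde\rho}.
$$

Under $\mathbb P'$, the likelihood ratio $\mathrm{Tr}\tilde\rho/\mathrm{Tr}\tilde\rho'$ is a nonnegative martingale of mean one. It stays below $4$ forever with probability at least $3/4$. By Theorem 2(a), the second loop has a strict lock at $m$ with probability at least $1/2$. So, with $\mathbb P'$-probability at least $1/4$, the triple $(\rho,\hat\rho,\hat\theta)$ approaches

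$$
\mathcal K=\{\rho_{mm}\ge b/8,\ \hat\rho=P_r,\ \hat\theta=\theta_m\}.
$$

By equivalence on bounded intervals, the original loop visits any given neighborhood of $\mathcal K$ after any given time with positive probability. Lemma 10(2), Lemma 11, and Theorem 2(a) now give $\mathbb P(\mathsf S_m)>0$.

**Step 4: the second implication in (b).** Put $k=m-1$, and choose $p/(2q)<\alpha<1-2r/m$. Let $I$ be a short interval centered at $\theta_m$ on which $\kappa_k>\alpha$. Since $g^{2\alpha}/f\to0$, the holding time in Lemma 8 covers an entire epoch begun at any late time.

At $(P_j,P_r,\theta_m)$, the drift of $\hat\theta$ is $fr\theta(j-m)$. For $I$ and $\delta\le\delta_0$ small enough, we therefore have the following fact.

($*$) For $j\ne m$, the conditions $Z_j\le\delta$, $\hat Z\le\delta$, and $\hat\theta\in I$ cannot all hold throughout an epoch with $\nu_i\le\delta$.

Indeed, $\hat\theta$ would move by at least $(r\theta-\delta)/2$, which exceeds the length of $I$.

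Write $\mathcal A\rightsquigarrow\mathcal B$ if the loop, started in $\mathcal A$ at any late time, visits $\mathcal B$ with probability bounded below. By Lévy's zero-one law, almost every path that visits $\mathcal A$ at arbitrarily large times then does the same for $\mathcal B$.

Let $E=\{\hat\theta\to\theta_m\}$. For small $\delta'$ and any $\varepsilon>0$,

$$
\{\hat Z\ge\varepsilon,\ \hat\theta\in I\}\rightsquigarrow\{Z_k+\hat Z<\delta'\}\rightsquigarrow\{\hat\theta\notin\operatorname{int}I\}.
$$

The first arrow follows from Lemma 10(3) and Lemma 11. The second follows from Lemma 8 and ($*$). Hence $\hat Z\to0$ almost surely on $E$.

For $j\ne m$, let $\mathcal N$ be a small neighborhood of $\{\rho_{jj}\ge\varepsilon,\ \hat\rho=P_r,\ \hat\theta=\theta_m\}$. Then

$$
\mathcal N\rightsquigarrow\{Z_j<\delta'\}\rightsquigarrow\{\hat\theta\notin\operatorname{int}I\}\cup\{\hat Z\ge\delta\}.
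$$

Here the first arrow follows from Lemma 10(2) and Lemma 11. The second follows from the last statement of Lemma 8 and ($*$). Hence $\rho_{jj}\to0$ almost surely on $E$, for every $j\ne m$.

Thus $E\subset\mathsf S_m$ up to a null set. Since $q\le1/2$, Theorem 2(b) gives $\mathbb P(E)=0$. ∎
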